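\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\d{\mathrm d}
\def\th{\theta}
\def\s{\sigma}
\def\e{\varepsilon}
\def\lan{\langle}
\def\ran{\rangle}
\def\one{\mathbf 1}
\def\GG{\mathcal G}
\def\DD{\mathcal D}
\def\EE{\mathcal E}
\def\FF{\mathcal F}
\def\dbl{d_{\mathsf{BL}}}
\def\gap{\operatorname{gap}}
\def\osc{\operatorname{osc}}

\begin{document}
\title[Neural networks with adaptive sparse connectivity]{Laws of large numbers for one-layer artificial neural networks with adaptive sparse connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A law of large numbers is proved for the weights and connections of a one-layer network with $N$ neurons that is trained by stochastic gradient descent while its weakest edges are repeatedly replaced by random new ones. For sparse networks with regular initialization, it holds at the optimal rate $N^{-1/2}$, uniformly in the input dimension. If new edges start with weight zero, it can fail.
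\end{abstract}

\maketitle

\section{Introduction}
Large artificial neural networks often need only a small part of their edges, and suitable edges can be found during training. \emph{Sparse evolutionary training} (SET), due to Mocanu et al.~\cite{mocanu}, starts from an Erd\H os--R\'enyi graph and alternates between stochastic gradient descent (SGD) and rewiring. In a rewiring step, the edges with weights closest to zero are deleted, and equally many are inserted at random. Motivated by SET and building on \cite{ss}, Hirsch, Neumann and Schmidt~\cite{hns} proved a quenched law of large numbers (LLN) for a sparse network with one hidden layer of $N\to\infty$ neurons. In their theorem the connectivity never changes, the input dimension $d$ is fixed, and no rate is given. It thus describes SET up to the first rewiring step.

The present paper addresses all three restrictions. Theorem~\ref{thm:lln} is a quenched LLN for any fixed number of rewiring steps, and contains \cite[Theorem 1]{hns} as the case without rewiring. Under additional regularity, Theorem~\ref{thm:rate} gives the optimal rate $N^{-1/2}$ with a constant independent of $d$. It also allows single neurons to be rewired throughout training, so that the number of rewiring events may be of order $N$. The data need only coordinatewise fourth moments. Finally, Theorem~\ref{thm:fail} shows that the LLN can fail if new edges start at zero and the rewired fraction decreases over time. Both conventions are used in practice~\cite{evci}.

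For fully connected networks, much more than the LLN of \cite{mmn,ss} is known, including central limit theorems~\cite{dgmn} and large deviations~\cite{hw}. With our step size, \cite[Theorem 1]{mmm} bounds the error in the risk by a multiple of $\sqrt{(d+\log N)/N}$, for bounded labels and sub-Gaussian gradients. The rate $N^{-1/2}$ holds uniformly in time under sufficiently strong ridge regularization~\cite{gns}; see \cite{gb} for other long-time bounds. Mean-field limits have also been studied for birth and death of neurons~\cite{rjbv} and for dropout~\cite{cmy}, and graphon limits for pruning before training~\cite{pham}. Removal at an empirical quantile has been analyzed for Brownian particles~\cite{atar}. To our knowledge, no LLN was available for SGD combined with magnitude pruning and regrowth.

Like \cite{mmn,mmm,gns}, we use the coupling with independent particles described in~\cite{sznitman}. The new difficulty is that pruning is discontinuous, at a threshold which depends on the whole network, and that there is no diffusion to smooth the weights. We show that the density of the weights retains bounded variation under training and rewiring. This limits the number of neurons for which the coupling breaks. Our constants depend on the time horizon and on the frequency of rewiring. In particular, we do not treat rewiring of the entire network after every SGD step, nor the gradient-based regrowth of~\cite{evci}.

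Section~\ref{sec:main} contains the model and the main results, and Section~\ref{sec:ex} the counterexample. Section~\ref{sec:outline} reduces the main results to four propositions. After preparations on stability (Section~\ref{sec:stab}) and densities (Section~\ref{sec:dens}), we construct the limit (Section~\ref{sec:uniq}), prove convergence (Section~\ref{sec:ident}) and derive the rate (Section~\ref{sec:rate}).

\section{Definitions and main results}\label{sec:main}
A \emph{neuron} $\th=(\xi,c,w)$ consists of a mask $\xi\subseteq\{1,\dots,d\}$, an output weight $c\in\R$ and a vector $w\in\R^d$ vanishing outside $\xi$. As in \cite{hns}, the state space $S$ is the disjoint union of the spaces $S_\xi$ of neurons with mask $\xi$. We identify $S_\xi$ with $\R^{1+|\xi|}$. A network $\th^1_t,\dots,\th^N_t$ at time $t\le T$ has the empirical measure $\mu^N_t=\frac1N\sum_{i\le N}\delta_{\th^i_t}$ and the output $g(\cdot,\mu_t^N)$, where
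$$g(x,\mu)=\int c\,\s(x^\top w)\,\mu(\d\th).$$
Here $\s$ is twice differentiable, and $\s,\s',\s''$ are bounded. A \emph{slot} $(i,j)$ is an \emph{edge} if $j\in\xi^i$, and is \emph{vacant} otherwise. The \emph{magnitude} of an edge is $|w^i_j|$.

The training data $(X_k,Y_k)$ are iid copies of $(X,Y)\in\R^{d+1}$, independent of all other randomness. We write $\|g\|^2=\E[g(X)^2]$, and $x(\xi)$ for $x$ with the entries outside $\xi$ set to zero. Fix $\alpha>0$. The $k$th SGD step takes place at time $k/N$ and adds
$$\frac\alpha N\big(Y_k-g(X_k,\mu^N)\big)\,b(\th^i,X_k),\qquad b(\th,x)=\big(\s(x^\top w),\,c\,\s'(x^\top w)x(\xi)\big),$$
to the weights of neuron $i$, where $\mu^N$ and $\th^i$ are the current values. The associated drift is
$$A(\th;g)=\alpha\,\E\big[(Y-g(X))\,b(\th,X)\big].$$

To describe rewiring, fix a law $\rho$ on $\R$ and a measurable function $t\mapsto\zeta_t\in(0,1)$. Put
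$$F_\mu(x)=\int\#\{j\in\xi:|w_j|\le x\}\,\mu(\d\th),\qquad \kappa(\mu)=F_\mu(\infty),$$
so that $\kappa(\mu)$ is the mean degree, and define
$$\ell(\zeta,\mu)=\min\{x\ge0:F_\mu(x)\ge\zeta\kappa(\mu)\},\qquad \gamma(\zeta,\kappa)=\frac{\zeta\kappa}{d-(1-\zeta)\kappa}.$$
Let $Q_{\ell,\gamma}$ be the Markov kernel on $S$ that first deletes all edges of magnitude at most $\ell$, and then fills each vacant slot independently with probability $\gamma$. New edges always receive independent weights with law $\rho$. There are two kinds of \emph{updates}.
\begin{itemize}
\item \emph{Global updates} occur at fixed times $0<t_1<\dots<t_K\le T$, after the SGD step if there is one at the same time. If the network has $E$ edges at time $t_r$, then the $\lceil\zeta_{t_r}E\rceil$ edges of smallest magnitude are deleted, with ties broken by a fixed rule. Then equally many of the now vacant slots are chosen uniformly and filled.
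\item \emph{Local updates} are triggered by independent Poisson clocks of rate $\lambda\ge0$, one for each neuron. When its clock rings at time $t$, the neuron jumps according to $Q_{\ell,\gamma}$ with $\ell=\ell(\zeta_t,\mu^N_{t-})$ and $\gamma=\gamma(\zeta_t,\kappa(\mu^N_{t-}))$.
\end{itemize}
The case $\lambda=0$ is SET, and $K=\lambda=0$ is the model of \cite{hns}. Local updates give an asynchronous variant of SET. At an update, $\mu^N_{t-}$ denotes the state immediately before it. We put $\Lambda=\lambda\,\d t+\sum_{r\le K}\delta_{t_r}$.

The initial masks $\xi^i_0$ are independent, and $p^N_\xi=\frac1N\sum_{i\le N}\P(\xi^i_0=\xi)$. They may be deterministic, which is the quenched case. The initial weights of neuron $i$ are $(c_0^i,w_0^i(\xi_0^i))$, where the $(c_0^i,w_0^i)$ are iid copies of $(c_0,w_0)$, independent of the masks. Given a law $p$ on masks, let $\bar\mu_0$ be the law of such a neuron whose mask has law $p$. We put $\kappa=\kappa(\bar\mu_0)$ and $\gamma_t=\gamma(\zeta_t,\kappa)$.

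We now define the limit. A \emph{control} consists of a bounded measurable function $(t,x)\mapsto g_t(x)$ and a measurable function $t\mapsto\ell_t\ge0$. The \emph{controlled neuron} starts from $\bar\mu_0$ and follows $\dot\th_t=A(\th_t;g_t)$. At $t_1,\dots,t_K$ and at the rings of a clock of rate $\lambda$, it jumps according to $Q_{\ell_t,\gamma_t}$. Let $\nu_t$ and $\nu_{t-}$ be the laws of $\th_t$ and $\th_{t-}$, with $\nu_{0-}=\nu_0$. The control is \emph{consistent} if
\begin{equation}\label{eq:cons}
g_t=g(\cdot,\nu_{t-})\quad\text{and}\quad\ell_t=\ell(\zeta_t,\nu_{t-})\qquad\text{for all }t\le T.
\end{equation}
In this case we write $\bar\mu_t=\nu_t$. By Dynkin's formula, for $f\in C^1_b(S)$,
\begin{equation}\label{eq:evol}
\lan f,\bar\mu_t\ran=\lan f,\bar\mu_0\ran+\int_0^t\lan A(\cdot;g_s)\nabla f,\bar\mu_s\ran\,\d s+\int_{(0,t]}\lan Q_{\ell_s,\gamma_s}f-f,\bar\mu_{s-}\ran\,\Lambda(\d s).
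\end{equation}

Let $\FF$ be the class of functions $f:S\to[-1,1]$ that are $1$-Lipschitz on each $S_\xi$. Then $\dbl(\mu,\nu)=\sup_{f\in\FF}\lan f,\mu-\nu\ran$ metrizes weak convergence. Our first result uses the conditions
\begin{itemize}
\item[\bf(E)] $p^N\to p$ as $N\to\infty$ (ergodicity),
\item[\bf(M)] $\E[e^{q|c_0|}+|X|^4+Y^4]<\infty$ for some $q>0$ (moments),
\item[\bf(N)] $F_{\bar\mu_{t-}}(\ell_t)=\zeta_t\kappa(\bar\mu_{t-})$ for $\Lambda$-almost every $t$ (no ties).
\end{itemize}
Condition {\bf(N)} says that pruning does not have to split an atom of the limiting magnitudes.

\begin{theorem}[Quenched LLN with rewiring]\label{thm:lln}
Fix $d$, let $\lambda=0$, and assume {\bf(E)} and {\bf(M)}. Then there is a unique consistent control. If {\bf(N)} holds, then $\kappa(\bar\mu_t)=\kappa$ for all $t\le T$, and
$$\sup_{t\le T}\dbl(\mu^N_t,\bar\mu_t)\to0\qquad\text{in probability}.$$
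Condition {\bf(N)} holds whenever $(c_0,w_0)$ and $\rho$ have Lebesgue densities.
\end{theorem}

For $K=0$, condition {\bf(N)} is void, the last term in \eqref{eq:evol} vanishes, and we recover \cite[Theorem 1]{hns}. For the rate, we use the following condition {\bf(R)}, with finite constants $M$ and $(M_a)_{a\ge1}$.
\begin{itemize}
\item[\bf(R1)] $\s\in C^3_b(\R)$, and $Y$ and each coordinate of $X$ have fourth moment at most $M$.
\item[\bf(R2)] $c_0$ has a compactly supported density of bounded variation. The coordinates of $w_0$ are iid with law $\rho$ and independent of $c_0$. The law $\rho$ has a positive continuous density of bounded variation.
\item[\bf(R3)] $\sum_\xi(p_\xi+p^N_\xi)e^{a|\xi|}\le M_a$ for all $a\ge1$. Moreover, $\frac1M\le\kappa\le(1-\frac1M)d$ and $\frac1M\le\zeta_t\le1-\frac1M$.
\end{itemize}

\begin{theorem}[Optimal rate in any dimension]\label{thm:rate}
Let $K,\lambda\ge0$ and assume {\bf(R)}. Then there is a unique consistent control, and $\kappa(\bar\mu_t)=\kappa$ for all $t\le T$. For every $f\in\FF$,
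$$\E\sup_{t\le T}|\lan f,\mu^N_t-\bar\mu_t\ran|+\E\sup_{t\le T}\|g(\cdot,\mu^N_t)-g(\cdot,\bar\mu_t)\|\le C\e_N,$$
where $\e_N=N^{-1/2}+\sum_\xi(1+|\xi|)|p^N_\xi-p_\xi|$. The constant $C$ depends only on $T,K,\lambda,\alpha,\s,\rho,M,(M_a)$ and the law of $c_0$. In particular, it depends neither on $N$ nor on $d$.
\end{theorem}

The choice $p=p^N$ gives $\e_N=N^{-1/2}$. By the central limit theorem for $f(\th)=\tanh(c)$ at $t=0$, this rate cannot be improved. Uniform output weights, Gaussian hidden weights and Erd\H os--R\'enyi masks with edge probability $\kappa/d\le1/2$ are covered for any fixed $\kappa>0$. Here $d$ may grow arbitrarily fast with $N$, and the coordinates of $X$ may be arbitrarily dependent.

\section{Regrowth with weight zero}\label{sec:ex}
The following example shows that {\bf(N)} cannot be dropped. Let $d=2$, $\alpha=1$ and $\s=\tanh$. Let $X$ be uniform on the basis vectors $e_1,e_2$, and let $Y$ be an independent fair sign. Take $c_0$ uniform on $[1,2]$ and $w_0$ independent standard Gaussian. The initial masks run periodically through the four subsets of $\{1,2\}$, so that $\kappa=1$. Finally, let
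$$\rho=\delta_0,\quad\lambda=0,\quad K=2,\quad t_1=1,\quad t_2=T=1+h,\quad\zeta_{t_1}=\tfrac12,\quad\zeta_{t_2}=\tfrac18.$$

\begin{theorem}[Failure of the LLN]\label{thm:fail}
Let $\pi_N$ be the fraction of neurons connected to the first input at time $T$. If $h>0$ is small enough, then there is $\beta>0$ such that
$$\liminf_{N\to\infty}\P(|\pi_N-x|\le\e)\ge\beta\qquad\text{for all $\e>0$ and both $x\in\{4/9,5/9\}$}.$$
Hence no subsequence of $\mu^N_T$ has a deterministic limit in probability.
\end{theorem}

\begin{proof}
All bounds below are uniform in $h\le1$. Since $Y$ and $c_0$ are bounded, Gr\"onwall's lemma shows that the output weights stay bounded and that each step moves each neuron by $O(1/N)$. For $s\in\{0,t_1\}$ and $t$ up to the next update, put
$$H_j(t)=\frac1N\sum_{s<k/N\le t}\big(Y_k-g(e_j,\mu^N)\big)\one\{X_k=e_j\},\qquad H^*(t)=\max_{j\le2}\sup_{s\le r\le t}|H_j(r)|,$$
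with $\mu^N$ evaluated just before step $k$. Along training, $b(\th^i,e_j)$ is bounded and has bounded total variation. Summation by parts therefore gives $\max_i|\th^i_t-\th^i_s|\le CH^*(t)$, and so the outputs change by at most $CH^*(t)$. Suppose that both outputs $g(e_j,\mu_s^N)$ are $O_\P(N^{-1/2})$. Then Doob's inequality and Gr\"onwall's lemma show that $H^*$, all displacements and both outputs are uniformly $O_\P(N^{-1/2})$ until the next update.

By the symmetry of $w_0$, this applies to $s=0$. Hence, with $O_\P(\sqrt N)$ exceptions, the first update deletes exactly the edges whose initial magnitude is below the median of the absolute value of a standard Gaussian. By symmetry again, the outputs after this update are $O_\P(N^{-1/2})$, so the conclusion also holds for $s=t_1$. Each input now has $N/4+o_\P(N)$ old edges and $N/4+o_\P(N)$ new edges. With probability tending to one, the magnitudes of the old edges stay bounded away from zero.

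Put $\Gamma_j=N^{-1/2}\sum_{t_1<k/N\le t_2}Y_k\one\{X_k=e_j\}$. For the new edges $(i,j)$, we have $c^i\s'(w^i_j)=c^i_0+O_\P(N^{-1/2})$ uniformly on $(t_1,t_2)$. Thus, for $N\ge1/h$, all new edges satisfy
$$|\sqrt N\,w^i_j-c^i_0\Gamma_j|\le hZ_N$$
just before the second update, where $Z_N$ is tight uniformly in $h$. The vector $(\Gamma_1,\Gamma_2)/\sqrt h$ converges in law to two independent $\mathcal N(0,1/2)$ variables. So the probability of $\{|\Gamma_1|\le\sqrt h,\ |\Gamma_2|\ge5\sqrt h\}$ tends to a number $2\beta>0$ that does not depend on $h$. Choose $h$ such that $\P(hZ_N>\sqrt h)\le\beta$.

With asymptotic probability at least $\beta$, all new edges at input 1 then have magnitude at most $3\sqrt{h/N}$, and all new edges at input 2 have magnitude at least $4\sqrt{h/N}$. In this case all $N/8+O(1)$ deleted edges belong to input 1. This leaves $5N/8+o_\P(N)$ vacant slots at input 1 and $N/2+o_\P(N)$ at input 2, of which one ninth are filled. Hence $\pi_N=\frac38+\frac5{72}+o_\P(1)=\frac49+o_\P(1)$. Exchanging the inputs gives $\frac59$.
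\end{proof}

\section{Outline of proof}\label{sec:outline}
We reduce Theorems~\ref{thm:lln} and~\ref{thm:rate} to four propositions, proved in Sections~\ref{sec:uniq}--\ref{sec:rate}. Constants $C$ may change from line to line and never depend on $N$. Under {\bf(R)}, they depend only on the quantities listed in Theorem~\ref{thm:rate}.

\begin{proposition}[Existence and uniqueness]\label{prop:uniq}
Assume either {\bf(M)} and $\lambda=0$, or {\bf(R)}. Then there is a unique consistent control, and {\bf(N)} implies $\kappa(\bar\mu_t)=\kappa$ for all $t$. Condition {\bf(N)} holds under {\bf(R)}. It also holds if $\lambda=0$ and both $(c_0,w_0)$ and $\rho$ have densities.
\end{proposition}

\begin{proposition}[Convergence between updates]\label{prop:between}
Assume {\bf(M)} and $\lambda=0$. There is $h>0$ with the following property. Suppose that $0<t-s\le h$, that $(s,t)$ contains no update, and that $\mu^N_s\to\bar\mu_s$ in probability. Then $\sup_{s\le r\le t}\dbl(\mu^N_r,\bar\mu_r)\to0$ in probability, where at $r=t$ both measures are taken before a possible update.
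\end{proposition}

\begin{proposition}[Convergence at updates]\label{prop:at}
Assume {\bf(M)}, {\bf(N)} and $\lambda=0$. If $\mu^N_{t_r-}\to\bar\mu_{t_r-}$ in probability, then $\mu^N_{t_r}\to\bar\mu_{t_r}$ in probability.
\end{proposition}

\begin{proposition}[Pathwise error bound]\label{prop:rate}
Assume {\bf(R)} and let $f\in\FF$. There are a random variable $Z\ge0$ with $\E Z\le C\e_N$ and an event $\Omega_1$ with $\P(\Omega_1^c)\le C/N$, on which both suprema in Theorem~\ref{thm:rate} are at most $CZ$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
The assertions about the limit are in Proposition~\ref{prop:uniq}. By {\bf(E)} and independence, $\mu^N_0\to\bar\mu_0$ in probability. Divide $[0,T]$ into intervals of length at most $h$ whose endpoints include $t_1,\dots,t_K$, and apply Propositions~\ref{prop:between} and~\ref{prop:at} in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
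By Propositions~\ref{prop:uniq} and~\ref{prop:rate}, only $\Omega_1^c$ remains to be considered. The bounds \eqref{eq:G} and \eqref{eq:apriori} below show that both suprema have second moment at most $C$. By the Cauchy--Schwarz inequality, $\Omega_1^c$ contributes at most $CN^{-1/2}$.
\end{proof}

\section{Stability}\label{sec:stab}
In this section we assume either {\bf(M)} and $\lambda=0$, or {\bf(R)}. Call a control \emph{admissible} if
\begin{equation}\label{eq:G}
|g_t|\le G(t),\qquad\text{where}\quad G(t)=\|\s\|_\infty\E|c_0|+\alpha\|\s\|_\infty^2\int_0^t(\E|Y|+G(s))\,\d s.
\end{equation}
For an admissible control, $|c_t-c_0|\le C$ and $|g(\cdot,\nu_{t-})|\le G(t)$. Every consistent control is admissible, by Gr\"onwall's lemma for $\E|c_t|$. Updates do not change output weights, so the discrete Gr\"onwall lemma for $\frac1N\sum_i|c_t^i|$ likewise gives
\begin{equation}\label{eq:apriori}
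\sup_{x,t}|g(x,\mu^N_t)|+\sup_{i,t}|c^i_t-c^i_0|\le\frac CN\Big(\sum_{i\le N}|c^i_0|+\sum_{k\le NT}|Y_k|\Big).
\end{equation}
By Chebyshev's inequality, the right-hand side is at most a constant $C_0$ on an event $\Omega_0$ with $\P(\Omega_0^c)\le C/N$.

Let $\th,\th'\in S_\xi$, let $g,g'$ be bounded by a constant, and let $L\ge(1+|c|+|c'|)(1+|\xi|)$. We have $|b(\th,x)-b(\th',x)|\le C(1+|c|)(1+|x(\xi)|^2)|\th-\th'|$ and $\E[(1+Y^2)|X(\xi)|^2]\le C|\xi|$. Therefore
\begin{equation}\label{eq:lip}
\begin{aligned}
|A(\th;g)-A(\th';g')|&\le CL\big(|\th-\th'|+\|g-g'\|\big),\\
\|g(\cdot,\delta_\th)-g(\cdot,\delta_{\th'})\|&\le CL|\th-\th'|,\\
\E\big|(Y-g(X))b(\th,X)\big|^2&\le CL^2.
\end{aligned}
\end{equation}
Moreover, each single coordinate of $A(\th;g)$ is bounded by $C(1+|c|)$.

Let $\GG$ be the $\sigma$-field generated by all randomness except the training data. Let $D_i$ be a $\GG$-measurable number, which will serve as a degree bound, and put $L_i=(1+|c^i_0|)(1+D_i)$. Write $\th^i_{(k)}$ and $g^N_k$ for neuron $i$ and the output just before step $k$. Define
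$$\mathcal M^i_k=\frac1N\sum_{l\le k}\chi^i_l\Big(\alpha\big(Y_l-g^N_l(X_l)\big)b(\th^i_{(l)},X_l)-A(\th^i_{(l)};g^N_l)\Big),$$
where $\chi^i_l$ is the indicator that $\sup|g^N_l|\le C_0$, $|c^i_{(l)}-c^i_0|\le C_0$ and $|\xi^i_{(l)}|\le D_i$. Conditionally on $\GG$, this is a martingale. By \eqref{eq:lip} and Doob's inequality,
\begin{equation}\label{eq:eta}
\E[\eta_i^2\mid\GG]\le CL_i^4/N,\qquad\text{where}\quad\eta_i=\max_{k\le NT}|\mathcal M^i_k|+L_i^2/N.
\end{equation}

\begin{lemma}[Tracking the flow]\label{lem:track}
Let $(g,\ell)$ be consistent, and put $\Delta_k=\|g^N_k-g_{k/N}\|$. Consider a period from $s$ to $t$ during which neuron $i$ is not updated and has mask $\xi$ with $|\xi|\le D_i$. Let $\mathcal K$ be the set of SGD steps performed in this period. Let $\tilde\th$ solve $\frac{\d}{\d r}\tilde\th_r=A(\tilde\th_r;g_r)$ in $S_\xi$, with $|\tilde c_s|\le|c^i_0|+C$. Then, on $\Omega_0$,
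$$|\th^i_t-\tilde\th_t|\le Ce^{CL_i|\mathcal K|/N}\Big(|\th^i_s-\tilde\th_s|+\eta_i+\frac{L_i}N\sum_{k\in\mathcal K}\Delta_k\Big).$$
\end{lemma}

\begin{proof}
Between global updates we have $\|g_r-g_{r'}\|\le C|r-r'|$. This follows from \eqref{eq:lip} and the fact that the clock rings between $r$ and $r'$ with probability at most $\lambda|r-r'|$. Hence $r\mapsto A(\tilde\th_r;g_r)$ is bounded by $CL_i$ and is $CL_i^2$-Lipschitz on $(s,t]$. Its integral thus differs from its Riemann sum over $\mathcal K$ by at most $CL_i^2/N$. Since $\chi^i_k=1$ for $k\in\mathcal K$, \eqref{eq:lip} gives
$$|\th^i_t-\tilde\th_t|\le|\th^i_s-\tilde\th_s|+C\eta_i+\frac{CL_i}N\sum_{k\in\mathcal K}\big(|\th^i_{(k)}-\tilde\th_{k/N}|+\Delta_k\big).$$
The same inequality holds just before each step, with the sum restricted to earlier steps. The discrete Gr\"onwall lemma gives the claim.
\end{proof}

\section{Density bounds}\label{sec:dens}
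In this section we assume {\bf(R)} and fix an admissible control, on which the constants will not depend. For $0\le\kappa'\le d$, elementary calculus gives
\begin{equation}\label{eq:gamma}
\zeta_t\kappa\le d\gamma_t\le\kappa,\qquad d\,|\gamma(\zeta_t,\kappa')-\gamma_t|\le M|\kappa'-\kappa|.
\end{equation}
We equip the controlled neuron with independent \emph{labels} $U_{r,j}$, uniform on $[0,1]$, and weights $z_{r,j}$ with law $\rho$. At its $r$th update, at time $\tau$ say, a vacant slot $j$ is filled with weight $z_{r,j}$ if $U_{r,j}\le\gamma_\tau$.

Let $n$ be the number of its updates in $[0,T]$. Call $(r,j)$ a \emph{candidate} if $r\le n$ and $dU_{r,j}\le\kappa+1$, and put
$$D=|\xi_0|+\#\{\text{candidates}\},\qquad V=e^{1+n+D}.$$
By \eqref{eq:gamma}, the degree never exceeds $D$. Given $n$, the number of candidates is binomial with mean at most $n(\kappa+1)$, and $n-K$ is Poisson. Hence $\E[D\mid\xi_0]\le C(1+|\xi_0|)$ and $\E[(1+n)V^a\mid\xi_0]\le C_ae^{a|\xi_0|}$. Given $n$, the rings of the clock are uniform and independent of $V$. So {\bf(R3)} yields, for $a\ge1$ and measurable $y:[0,T]\to[0,\infty)$,
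\begin{equation}\label{eq:mom}
\E V^a\le C_a,\qquad\E\Big[V^a\sum_\tau y(\tau)\Big]\le C_a\int y\,\d\Lambda,
\end{equation}
where $\tau$ runs over the update times. These bounds and the next two lemmas hold whether $\xi_0$ has law $p$ or $p^N$. Let $\DD$ be the $\sigma$-field generated by $\xi_0$, the clock and the labels.

\begin{lemma}[Upper bound]\label{lem:upper}
There is a constant $a_0$ such that, for every $t\le T$ and every interval $J$,
$$\E\big[\#\{j\in\xi_t:|w_j(t)|\in J\}\bigm|\DD\big]\le V^{a_0}|J|.$$
The same holds at $t-$, and both $t$ and $J$ may be $\DD$-measurable.
\end{lemma}

\begin{proof}
Condition on $\DD$. We show that the law of $\th_t$ has densities $u_\xi$ on the spaces $S_\xi$, and we bound
$$\Theta=1+D+\sum_\xi\sum_j\|\partial_ju_\xi\|_{\mathsf{TV}}.$$
Here $j$ runs over the at most $1+D$ coordinates of $S_\xi$, including $c$, and the norm is the total mass of the distributional derivative. This norm is lower semicontinuous in $L^1$. It equals the integral of the variation of $u_\xi$ along the lines in direction $j$; see \cite[Chapter 3]{afp}. Initially, $\Theta\le C(1+D)$ by {\bf(R2)}.

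\emph{Flow.} The output weight stays bounded. By {\bf(R1)} and H\"older's inequality, each first and second partial derivative of each coordinate of $A$ is therefore bounded by $C$. A density $u$ that is initially smooth satisfies
$$\partial_t(\partial_ju)+\operatorname{div}(A\,\partial_ju)=-\sum_k(\partial_jA_k)\,\partial_ku-(\partial_j\operatorname{div}A)\,u.$$
The continuity equation preserves $L^1$-norms, and the total mass of the $u_\xi$ is one. So Duhamel's formula and Gr\"onwall's lemma show that $\Theta$ grows by a factor of at most $e^{C(1+D)s}$ in time $s$. Mollification and lower semicontinuity extend this to densities of bounded variation.

\emph{Deletion.} We treat one slot $k$ at a time. For $\xi\ni k$, the part $u_\xi\one\{|w_k|>\ell\}$ stays on $S_\xi$, and $\int_{|w_k|\le\ell}u_\xi\,\d w_k$ is added to $u_{\xi\setminus\{k\}}$. In a direction $j\ne k$, splitting according to $w_k$ merely divides the variation between the two parts. Integration and addition do not increase it. On a line in direction $k$, the two new jumps add at most twice the essential supremum of $u_\xi$ on that line. Since $u_\xi$ is integrable, this is at most its variation on the line. Thus the variation in direction $k$ at most doubles. Each direction is affected only once, so the whole deletion at most doubles $\Theta$.

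\emph{Regrowth.} Given $\DD$ and the current mask, the filled slots are determined, and there are at most $D$ of them. Each multiplies the density by the density of $\rho$ in a new variable. This adds at most $CD$ to $\Theta$.

Altogether, $\Theta\le C^{n+1}(1+D)e^{C(1+D)T}\le V^{a_0}$. Finally, the marginal density of $w_j$ under $u_\xi$ is at most $\frac12\|\partial_ju_\xi\|_{\mathsf{TV}}$. Summing over $\xi$ and $j$ proves the claim.
\end{proof}

If the $r$th update occurs at time $\tau$, we define its \emph{margin} by
$$m(\tau)=1\wedge\min_{j\in\xi_{\tau-}}\big||w_j(\tau-)|-\ell_\tau\big|\wedge\min_{j\le d}d\,|U_{r,j}-\gamma_\tau|.$$

\begin{lemma}[Small margins]\label{lem:margin}
For $a\ge1$ and measurable $y:[0,T]\to[0,\infty)$,
$$\E\Big[V^a\sum_\tau\one\{m(\tau)\le V^ay(\tau)\}\Big]\le C_a\int y\,\d\Lambda.$$
\end{lemma}

\begin{proof}
Put $x=V^ay(\tau)$. If $x\ge1$, the indicator is at most $x$, so let $x<1$. By Lemma~\ref{lem:upper}, the first minimum is at most $x$ with probability at most $2V^{a_0}x$, given $\DD$. By \eqref{eq:gamma}, only candidates can make the second minimum at most $x$. Given $\xi_0$, the clock and the set of candidates, the variable $dU_{r,j}$ of a candidate has density at most one. So this event has conditional probability at most $2Dx$. Now apply \eqref{eq:mom}.
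\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
There is a constant $\ell_*$ such that, for all $t\le T$, we have $\ell(\zeta_t,\nu_{t-})\le\ell_*$ and
$$F_{\nu_{t-}}(x')-F_{\nu_{t-}}(x)\ge(x'-x)/C\qquad\text{for }0\le x<x'\le\ell_*+1.$$
\end{lemma}

\begin{proof}
We use only the event that the clock never rings. If there is no global update strictly before $t$, call the slots in $\xi_0$ \emph{fresh}. Otherwise, call a slot fresh if it lies outside $\xi_0$ and is filled for the first time at the last such update. Let $n_{\mathsf f}\le D$ be the number of fresh slots, set to zero if the clock rings. It is $\DD$-measurable, and \eqref{eq:gamma} and {\bf(R3)} give $\E n_{\mathsf f}\ge e^{-\lambda T}M^{-K-3}$.

Fix all randomness except the weight $z$ with which a fresh edge $j$ was created. Then $w_j(t-)=\varphi(z)$, where $|\varphi(z)-z|\le C$. By \eqref{eq:lip}, the function $\varphi$ is $V^a$-Lipschitz for some constant $a$. So $\varphi$ is onto, and for $0\le x<x'\le R$, the set $\varphi^{-1}((x,x'])\subseteq[-C,R+C]$ has measure at least $V^{-a}(x'-x)$. The density of $\rho$ is bounded below on $[-C,R+C]$. Moreover, $\E[n_{\mathsf f}V^{-a}]\ge(\E n_{\mathsf f})^2/\E[DV^a]\ge1/C$. This proves the lower bound on every interval $[0,R]$, with a constant depending on $R$.

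In particular, $\kappa(\nu_{t-})\ge1/C$. Every edge stays within distance $C$ of the weight with which it was created, so $\kappa(\nu_{t-})-F_{\nu_{t-}}(x)\le\E D\cdot\rho(|z|>x-C)$. For a large constant $x=\ell_*$, this is at most $\kappa(\nu_{t-})/M$, and hence $\ell(\zeta_t,\nu_{t-})\le\ell_*$. Take $R=\ell_*+1$.
\end{proof}

\section{Existence and uniqueness}\label{sec:uniq}
Let $\Psi$ map an admissible control to the control given by the right-hand sides of \eqref{eq:cons}. We look for its fixed points. Only the classes of the $g_t$ in $L^2(\P_X)$ affect the controlled neuron.

\begin{proof}[Proof of Proposition~\ref{prop:uniq}]
First assume {\bf(M)} and $\lambda=0$. Suppose that the control has been determined up to time $s$. Consider an interval $(s,t]$ of length at most $h$ with no update in its interior. By \eqref{eq:lip} and Gr\"onwall's lemma, the map $g\mapsto(g(\cdot,\nu_{r-}))_{s<r\le t}$ is Lipschitz for the norm $\sup_r\|\cdot\|$. Its constant is at most $Ch\,\E[L^2e^{ChL}]$, where $L=(1+|c_0|)(1+d)$. For small $h$, not depending on $s$, this is less than one. So $g$ is uniquely determined on $(s,t]$, and \eqref{eq:cons} then determines $\ell$. Finitely many such intervals cover $(0,T]$.

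The flows are locally bi-Lipschitz, so they preserve absolute continuity on the spaces $S_\xi$. The same is true of deletion, and of regrowth if $\rho$ has a density. Under the density assumption, $F_{\bar\mu_{t-}}$ is therefore continuous and vanishes at zero, which gives {\bf(N)}.

Now assume {\bf(R)}. By Lemma~\ref{lem:lower}, $\Psi$ takes values in the set of admissible controls with $\ell\le\ell_*$. For two such controls put
$$\Delta(t)=\|g_t-g'_t\|+|\ell_t-\ell'_t|,\qquad I(t)=\int_0^t\Delta(s)\,\d s.$$
This set is complete for the distance $\sup_t\Delta(t)$. Run both controlled neurons with the same randomness, and say that they \emph{separate} at the first update at which they delete different edges. Until then, \eqref{eq:lip} bounds their distance by $V^aI(t)$ for some constant $a$. Separation at $\tau$ thus requires $m(\tau)\le V^a(I(\tau)+\Delta(\tau))$. With $\Lambda'=\Lambda+\d t$, Lemma~\ref{lem:margin} gives
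$$\E\big[V\one\{\text{separation before }t\}\big]\le C\int_{[0,t)}\Delta\,\d\Lambda'.$$
On the complementary event we use \eqref{eq:lip} and Lemma~\ref{lem:upper}. This yields
$$\|g(\cdot,\nu_{t-})-g(\cdot,\nu'_{t-})\|+\sup_x|F_{\nu_{t-}}(x)-F_{\nu'_{t-}}(x)|\le C\int_{[0,t)}\Delta\,\d\Lambda'.$$
By Lemma~\ref{lem:upper}, both functions $F$ are continuous and vanish at zero. They therefore equal $\zeta_tF(\infty)$ at their thresholds. By Lemma~\ref{lem:lower}, the last bound then also holds for $|\ell(\zeta_t,\nu_{t-})-\ell(\zeta_t,\nu'_{t-})|$. Iterating over strictly ordered times shows that $\Psi^k$ has Lipschitz constant at most $(C\Lambda'([0,T]))^k/k!$. Hence $\Psi$ has a unique fixed point, and the continuity of $F$ gives {\bf(N)}.

Finally, assume {\bf(N)} and put $\kappa_t=\kappa(\bar\mu_t)$. Taking $f(\th)=|\xi|$ in \eqref{eq:evol} gives
$$\kappa_t=\kappa+\int_{(0,t]}\big(\gamma_s(d-(1-\zeta_s)\kappa_{s-})-\zeta_s\kappa_{s-}\big)\Lambda(\d s).$$
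The integrand is affine in $\kappa_{s-}$ and vanishes at $\kappa_{s-}=\kappa$. So $\kappa_t=\kappa$ by Gr\"onwall's lemma.
\end{proof}

\section{Limit identification}\label{sec:ident}
From now on, $(g,\ell)$ is the consistent control. In this section $d$ is fixed and $D_i=d$.

\begin{proof}[Proof of Proposition~\ref{prop:between}]
We work on $\Omega_0$. Let $\Phi_r$ be the flow of $A(\cdot;g)$ from time $s$ to time $r$. Put $\tilde\th^i_r=\Phi_r(\th^i_s)$, with empirical measure $\tilde\mu_r$. The maps $\Phi_r$ are uniformly Lipschitz on each set $\{|c|\le R\}$, and $\bar\mu_r$ is the image of $\bar\mu_s$ under $\Phi_r$. Hence $\sup_r\dbl(\tilde\mu_r,\bar\mu_r)\to0$ in probability. Truncating $c$ at level $R\ge1$ gives
$$\|g(\cdot,\tilde\mu_r)-g(\cdot,\bar\mu_r)\|\le CR\,\dbl(\tilde\mu_r,\bar\mu_r)+\frac C{RN}\sum_{i\le N}L_i^2.$$
So the supremum $\beta_N$ of the left-hand side over $r$ tends to zero in probability as well.

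For $N\ge1/h$, Lemma~\ref{lem:track} and \eqref{eq:lip} show that, for $s<k/N\le t$,
$$\Delta_k\le\beta_N+\frac CN\sum_{i\le N}L_ie^{ChL_i}\eta_i+\Big(\frac CN\sum_{i\le N}L_i^2e^{ChL_i}\Big)\frac1N\sum_{Ns<l<k}\Delta_l.$$
The constants do not depend on $s$. By {\bf(M)}, we can choose $h$ such that $\E[L_1^3e^{ChL_1}]<\infty$. Then the factor in parentheses is bounded in probability, and the second term has mean $O(N^{-1/2})$ by \eqref{eq:eta}. Gr\"onwall's lemma gives $\max_k\Delta_k\to0$ in probability. By Lemma~\ref{lem:track} again, $\frac1N\sum_i\sup_r|\th^i_r-\tilde\th^i_r|\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:at}]
Write $t=t_r$ and $F=F_{\bar\mu_{t-}}$. Let $P_x:S\to S$ delete the edges of magnitude at most $x$. If $x>\ell_t$ is a continuity point of $F$, then $P_x$ is continuous $\bar\mu_{t-}$-almost everywhere. So the image measures satisfy $P_x\mu^N_{t-}\to P_x\bar\mu_{t-}$ in probability. The set of edges deleted by $P_x$ and the set deleted by the update are nested. By {\bf(N)}, their sizes differ by $N(F(x)-F(\ell_t))+o_\P(N)$. Also, $P_x$ and $P_{\ell_t}$ differ on a set of $\bar\mu_{t-}$-measure at most $F(x)-F(\ell_t)$. Letting $x\downarrow\ell_t$ shows that the empirical measure after deletion converges in probability to $P_{\ell_t}\bar\mu_{t-}$.

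The number of slots to be filled, divided by the number of vacant slots, tends to $\gamma_t$. Give the vacant slots iid uniform labels and fill those with the smallest labels. Up to $o_\P(N)$ slots, this agrees with filling those whose label is at most $\gamma_t$. Under the latter rule, the neurons jump independently, according to a kernel that preserves bounded continuous functions. For $f\in\FF$, the resulting empirical average of $f$ has conditional variance at most $1/N$, and its conditional mean tends to $\lan f,\bar\mu_t\ran$ in probability.
\end{proof}

\section{Rate of convergence}\label{sec:rate}
Assume {\bf(R)} and fix $f\in\FF$. We give each neuron of the network its own labels and weights, as in Section~\ref{sec:dens}. A global update fills the required number of vacant slots in increasing order of their labels. Thus every update fills the vacant slots concerned whose label is at most some number $\gamma^N$. It deletes the edges concerned of magnitude below $\ell^N=\ell(\zeta_t,\mu^N_{t-})$ and keeps those above $\ell^N$.

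Let the \emph{copy} $\bar\th^i$ be the controlled neuron with the same initial state, clock, labels and new weights as $\th^i$. The copies are independent and $\GG$-measurable. We denote their empirical measure by $\tilde\mu_t$, and their quantities from Section~\ref{sec:dens} by $n_i,D_i,V_i,m_i(\tau)$. For $j\in\bar\xi^i_{t-}$, put $\gap_{ij}(t)=||\bar w^i_j(t-)|-\ell_t|$. Averaging an expectation over the copies amounts to taking an initial mask with law $p^N$.

We first bound the fluctuations of the copies by a standard chaining argument. Write $\osc_\Pi H$ for the diameter of the image of a set $\Pi$ under $H$.

\begin{lemma}[Chaining]\label{lem:chain}
Let $H_1,\dots,H_N$ be independent random fields with values in a separable Hilbert space, indexed by a box in $\R^3$ with sides at most $C$. Suppose that $\frac1N\sum_i\E\sup|H_i|^{16}\le C$. Suppose also that $\frac1N\sum_i\E\osc_\Pi H_i\le C\delta$ for every sub-box $\Pi$ with sides at most $\delta$. Then
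$$\E\sup\Big|\frac1N\sum_{i\le N}(H_i-\E H_i)\Big|\le CN^{-1/2}.$$
\end{lemma}

\begin{proof}
Rosenthal's inequality in Hilbert space \cite{pinelis} states that independent centered variables $\Xi_i$ satisfy
$$\Big(\E\Big|\sum_i\Xi_i\Big|^{16}\Big)^{1/16}\le C\Big(\sum_i\E|\Xi_i|^2\Big)^{1/2}+C\Big(\sum_i\E|\Xi_i|^{16}\Big)^{1/16}.$$
Let $\Pi$ be one of the $8^k$ dyadic boxes of level $k$. Let $\Xi_i$ be either $\osc_\Pi H_i$ or the increment of $H_i$ between two fixed points of $\Pi$. Interpolation between the first and third moments gives $\frac1N\sum_i\E|\Xi_i|^2\le C2^{-k/2}$. So the centered average of the $\Xi_i$ has $L^{16}$-norm at most $C(2^{-k/4}N^{-1/2}+N^{-15/16})$. The maximum of $8^{k+1}$ such averages has mean at most
\begin{equation}\label{eq:level}
C2^{3k/16}\big(2^{-k/4}N^{-1/2}+N^{-15/16}\big).
\end{equation}
Link the center of each box to the centers of its children, down to the first level $k_*$ with $2^{k_*}\ge\sqrt N$. The center of the whole box contributes $O(N^{-1/2})$, and so does the sum of \eqref{eq:level} over $k\le k_*$. Within a box $\Pi$ of level $k_*$, the centered average of the $H_i$ varies by at most
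$$\frac1N\sum_{i\le N}(\osc_\Pi H_i-\E\osc_\Pi H_i)+C2^{-k_*}.$$
A last application of \eqref{eq:level} finishes the proof.
\end{proof}

\begin{lemma}[Sampling errors]\label{lem:samp}
Let $a\ge3$ be a constant and put $W_i=V_i^a$. Let $\mathcal P$ be a finite Borel partition of $(0,T]$. There is a $\GG$-measurable $Z_0\ge N^{-1/2}$ with $\E Z_0\le C|\mathcal P|\e_N$ such that, for all $t\le T$, $0\le x\le\ell_*+1$, $y>0$ and $P\in\mathcal P$,
\begin{gather}
|\lan f,\tilde\mu_t-\bar\mu_t\ran|+\|g(\cdot,\tilde\mu_t)-g(\cdot,\bar\mu_t)\|+|\kappa(\tilde\mu_t)-\kappa|+|F_{\tilde\mu_t}(x)-F_{\bar\mu_t}(x)|\le Z_0,\label{eq:sa}\\
\frac1N\sum_{i,j}\one\{\gap_{ij}(t)\le W_iy\}\le C(y+Z_0),\label{eq:sb}\\
\frac1N\sum_iV_i\sum_{\tau\in P}\one\{m_i(\tau)\le W_iy\}\le C\Lambda(P)y+Z_0.\label{eq:sc}
\end{gather}
The bound \eqref{eq:sa} also holds at $t-$. The constants $C$ do not depend on $\mathcal P$.
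\end{lemma}

\begin{proof}
On each of the $K+1$ periods delimited by the global updates, we apply Lemma~\ref{lem:chain} to $f(\bar\th^i_t)$, $g(\cdot,\delta_{\bar\th^i_t})$, $|\bar\xi^i_t|$ and
$$H_i(t,x,y)=\#\{j\in\bar\xi^i_t:|\bar w^i_j(t)|\le x+W_iy\},\qquad 0\le x\le\ell_*+1,\ |y|\le1,$$
and to their versions at $t-$. All these fields are bounded by $CV_i$. Consider a box with sides at most $\delta$. By \eqref{eq:mom}, rings of the clock in its time range contribute at most $C\delta$ to the mean oscillation. Without a ring, every weight moves by at most $C\delta$, so the first three fields oscillate by at most $CV_i^2\delta$. The oscillation of $H_i$ is then at most the number of edges whose magnitude at one fixed time lies in a $\DD$-measurable interval of length $CW_i\delta$. Lemma~\ref{lem:upper} and \eqref{eq:mom} bound the averaged mean of this number by $C\delta$. So Lemma~\ref{lem:chain} applies, and we include the resulting suprema in $Z_0$.

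Given the initial mask $\xi$, the fields in \eqref{eq:sa} have means bounded by $C(1+|\xi|)$. Replacing $p^N$ by $p$ therefore costs at most $C\e_N$, which we add to $Z_0$. This proves \eqref{eq:sa}. For $y\le1/2$, the left-hand side of \eqref{eq:sb} is at most the average of $H_i(t-,\ell_t,y)-H_i(t-,\ell_t,-2y)$. The mean of this average is at most $Cy$ by Lemma~\ref{lem:upper}. For $y>1/2$, the left-hand side is at most $\kappa(\tilde\mu_{t-})\le\kappa+Z_0$. This proves \eqref{eq:sb}.

Let $\Sigma(y)$ be the left-hand side of \eqref{eq:sc}. By Lemma~\ref{lem:margin} and $n_i\le V_i$, it has mean at most $C\Lambda(P)y$ and variance at most $Cy/N$. Hence $\sum_{k\ge0}|\Sigma(2^{-k})-\E\Sigma(2^{-k})|$ has mean at most $CN^{-1/2}$. We add this sum to $Z_0$ for each $P$. Since $\Sigma$ is nondecreasing, and constant on $[1,\infty)$, \eqref{eq:sc} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
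We go through the \emph{operations}, that is, the SGD steps and updates, in chronological order. Neuron $i$ is \emph{matched} as long as it has deleted the same edges and filled the same slots as its copy at each of its updates. At any moment, put
$$I=\frac1N\sum_{\text{steps $k$ so far}}\Delta_k,\qquad B=\frac1N\sum_{i\text{ unmatched}}V_i.$$

\emph{Step 1: matched neurons.} An update at which neuron $i$ stays matched does not increase its distance to its copy. Apply Lemma~\ref{lem:track} to the at most $n_i+1$ periods between its updates, and note that $L_i\le C(1+D_i)$. On $\Omega_0$, this bounds the distance of a matched neuron to its copy by $V_i^{a_1}(\eta_i+I)$, for some constant $a_1$. Put $\hat\eta_i=V_i^{a_1}\eta_i$. By \eqref{eq:eta}, we can fix a constant $a\ge\max(a_1,3)$ such that $W_i=V_i^a$ satisfies
\begin{equation}\label{eq:match}
\E[\hat\eta_i^2\mid\GG]\le W_i^2/N,\qquad|\th^i-\bar\th^i|\le\delta_i:=\hat\eta_i+W_iI\quad\text{for matched $i$, on $\Omega_0$}.
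\end{equation}
Let $\Omega_1=\Omega_0\cap\{\frac1N\sum_iV_iW_i\le C\}$. For $C$ large, Chebyshev's inequality gives $\P(\Omega_1^c)\le C/N$.

Divide $(0,T]$ into at most $T/h+K+1$ intervals $(s,t]$ of length at most $h$, with no global update in their interiors. The constant $h$ is chosen in Step 4. Let $\mathcal P$ consist of the singletons $\{t_r\}$ and of these intervals with the $t_r$ removed. Take $Z_0$ from Lemma~\ref{lem:samp}, and define
\begin{gather*}
Z_1=\frac1N\sum_iV_i\hat\eta_i,\qquad Z_2=\sum_{r\le K}d\,\big|\gamma^N-\gamma(\zeta_{t_r},\kappa^N)\big|\,\one\{\kappa^N\le\kappa+1\},\\
J_t=\frac1N\sum_{i,j}\one\{\gap_{ij}(t)\le2\hat\eta_i\},\qquad Z_3=\frac1N\sum_iV_i\sum_\tau\one\{m_i(\tau)\le2C_1(\hat\eta_i+J_\tau)\}.
\end{gather*}
In $Z_2$, the numbers $\gamma^N$ and $\kappa^N=\kappa(\mu^N_{t_r-})$ refer to the update at $t_r$. The constant $C_1$ is fixed in Step 3. Put
$$Z=Z_0+Z_1+Z_2+Z_3,\qquad\EE=I+B+Z.$$
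The quantity $\EE$ is nondecreasing along the operations. By \eqref{eq:lip}, \eqref{eq:sa}, \eqref{eq:match} and the boundedness of the output weights, we have on $\Omega_1$, at every moment,
\begin{equation}\label{eq:err}
|\lan f,\mu^N-\bar\mu\ran|+\|g(\cdot,\mu^N)-g(\cdot,\bar\mu)\|\le Z_0+CB+\frac CN\sum_iV_i\delta_i\le C\EE.
\end{equation}
In particular, $\Delta_k\le C\EE$, with $\EE$ evaluated just before step $k$.

\emph{Step 2: the mean of $Z$.} By \eqref{eq:match}, $\E Z_1\le CN^{-1/2}$. Consider a global update that fills $k=\lceil\zeta_{t_r}N\kappa^N\rceil$ out of $v\ge Nd/M$ vacant slots. Given the past, $\gamma^N$ is the $k$th smallest of $v$ independent uniform variables, or zero if $k=0$. Its variance is at most $k/v^2$, and its mean $k/(v+1)$ is within $C/(Nd)$ of $\gamma(\zeta_{t_r},\kappa^N)$. Hence $\E Z_2\le CN^{-1/2}$.

For $Z_3$, put $\psi(x)=1\wedge x^{4/3}=\frac43\int_1^\infty\one\{sx\ge1\}s^{-7/3}\,\d s$. Integrating \eqref{eq:sb} and \eqref{eq:sc} in this way and summing over $\mathcal P$, we get for all $y>0$,
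$$\frac1N\sum_{i,j}\psi\Big(\frac{W_iy}{\gap_{ij}(t)}\Big)\le C(y+Z_0),\qquad\frac1N\sum_iV_i\sum_\tau\psi\Big(\frac{W_iy}{m_i(\tau)}\Big)\le Cy+|\mathcal P|Z_0.$$
The gaps, margins and update times are $\GG$-measurable. By \eqref{eq:match} and the inequalities of Minkowski and Chebyshev,
$$\E[J_t^{3/2}\mid\GG]^{2/3}\le\frac1N\sum_{i,j}\psi\Big(\frac{2W_iN^{-1/2}}{\gap_{ij}(t)}\Big)\le CZ_0.$$
So $\hat\eta_i+J_\tau$ has conditional $L^{3/2}$-norm at most $CW_iZ_0$. Markov's inequality now gives
$$\E[Z_3\mid\GG]\le\frac1N\sum_iV_i\sum_\tau\psi\Big(\frac{CW_iZ_0}{m_i(\tau)}\Big)\le C|\mathcal P|Z_0.$$
Thus $\E Z\le C\e_N$ once $h$ is fixed.

\emph{Step 3: a single update.} From now on we work on $\Omega_1$. Consider the moment just before an update at time $t$. Suppose that $\EE\le\e_*:=1/(M+1)$ and that the network has filled only candidates so far. Then $|\xi^i|\le D_i$ for all $i$, so $\kappa^N=\kappa(\mu_{t-}^N)$ satisfies $|\kappa^N-\kappa|\le B+Z_0\le\EE$. By \eqref{eq:gamma} and the definition of $Z_2$,
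\begin{equation}\label{eq:gam}
d\,|\gamma^N-\gamma_t|\le(M+1)\EE\le1.
\end{equation}
Hence this update again fills only candidates.

Next we compare the thresholds. By \eqref{eq:sb},
$$J':=\frac1N\sum_{i,j}\one\{\gap_{ij}(t)\le\delta_i\}\le J_t+C\EE.$$
Let $0<y\le1$. Suppose that an edge of a matched neuron satisfies $|\bar w^i_j|\le\ell_t+y/2$ and $|w^i_j|>\ell_t+y$. Then $\gap_{ij}(t)\le|w^i_j|-|\bar w^i_j|\le\delta_i$, so the edge is counted in $J'$. Similarly, it is counted if $|\bar w^i_j|>\ell_t-y/2$ and $|w^i_j|\le\ell_t-y$. Using \eqref{eq:sa}, Lemma~\ref{lem:lower} and $F_{\bar\mu_{t-}}(\ell_t)=\zeta_t\kappa$, we obtain
\begin{align*}
F_{\mu^N_{t-}}(\ell_t+y)&\ge F_{\tilde\mu_{t-}}(\ell_t+y/2)-B-J'\ge\zeta_t\kappa^N+y/C-J_t-C\EE,\\
F_{\mu^N_{t-}}(\ell_t-y)&\le F_{\tilde\mu_{t-}}(\ell_t-y/2)+B+J'\le\zeta_t\kappa^N-y/C+J_t+C\EE,
\end{align*}
where the second line is needed only for $y\le\ell_t$. It follows that
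\begin{equation}\label{eq:thr}
1\wedge|\ell^N-\ell_t|\le C(J_t+\EE).
\end{equation}

A matched neuron that takes part in the update stays matched if its margin exceeds $\delta_i+(1\wedge|\ell^N-\ell_t|)+d|\gamma^N-\gamma_t|$. By \eqref{eq:gam} and \eqref{eq:thr}, there is thus a constant $C_1$ such that a neuron becoming unmatched satisfies $m_i(t)\le C_1(\hat\eta_i+J_t)+C_1W_i\EE$. This step used only $Z\ge Z_0+Z_2$, so $C_1$ depends neither on $Z_3$ nor on $h$. We conclude that such a neuron is either counted in $Z_3$ or satisfies
\begin{equation}\label{eq:break}
m_i(t)\le2C_1W_i\EE.
\end{equation}

\emph{Step 4: induction.} Group the operations into blocks. A block is either a global update, or consists of all SGD steps and local updates in one of the intervals $(s,t]$. Consider an operation. Let $\EE^-$ and $\EE^+$ be the values of $\EE$ before and after it, and let $\EE^0\ge Z$ be the value at the start of its block. Suppose that $\EE^-\le\e_*$. By monotonicity, Step 3 then applies successively to all updates up to and including this operation.

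For a global update, \eqref{eq:break} and \eqref{eq:sc} give
$$\EE^+\le\EE^0+Z_3+Z_0+C\EE^0\le C\EE^0.$$
In a block of the other kind, we also use \eqref{eq:err} for the growth of $I$ since the start of the block. This gives
$$\EE^+\le\EE^0+C(h+1/N)\EE^-+Z_3+Z_0+C\lambda h\,\EE^-.$$
These constants do not depend on $h$. We can therefore fix $h$ so small that, for $N\ge1/h$, the right-hand side is at most $2\EE^0+\EE^-/2$. As $\EE^-\le\EE^+$, we get $\EE^+\le4\EE^0$.

The number of blocks is bounded by a constant. By induction over the operations, there is thus a constant $C_*$ such that $\EE\le C_*Z$ throughout, provided that $C_*Z\le\e_*$ and $N\ge1/h$. In this case, \eqref{eq:err} proves the proposition. Otherwise $Z\ge1/C$, because $Z\ge N^{-1/2}$. The proposition then holds since both suprema are bounded by a constant on $\Omega_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{afp} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
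\bibitem{atar} R.~Atar. A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535.
\bibitem{cmy} L.~Chizat, P.~Marion and Y.~Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.
\bibitem{dgmn} A.~Descours, A.~Guillin, M.~Michel and B.~Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. arXiv:2207.12734.
\bibitem{evci} U.~Evci, T.~Gale, J.~Menick, P.~S.~Castro and E.~Elsen. Rigging the lottery: making all tickets winners. In \emph{Proceedings of ICML}, 2020.
\bibitem{gb} M.~Glasgow and J.~Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem{gns} A.~Guillin, B.~Nectoux and P.~Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842.
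\bibitem{hns} C.~Hirsch, M.~Neumann and V.~Schmidt. Asymptotic properties of one-layer artificial neural networks with sparse connectivity. arXiv:2112.00732.
\bibitem{hw} C.~Hirsch and D.~Willhalm. Large deviations of one-hidden-layer neural networks. arXiv:2403.09310.
\bibitem{mmm} S.~Mei, T.~Misiakiewicz and A.~Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. In \emph{Proceedings of COLT}, 2019. arXiv:1902.06015.
\bibitem{mmn} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA}, 115:E7665--E7671, 2018.
\bibitem{mocanu} D.~C.~Mocanu, E.~Mocanu, P.~Stone, P.~H.~Nguyen, M.~Gibescu and A.~Liotta. Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. \emph{Nat. Commun.}, 9:2383, 2018.
\bibitem{pham} H.~Pham, T.-A.~Ta and L.~Tran-Thanh. Pruning at initialisation through the lens of graphon limit: convergence, expressivity, and generalisation. arXiv:2602.06675.
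\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem{rjbv} G.~Rotskoff, S.~Jelassi, J.~Bruna and E.~Vanden-Eijnden. Global convergence of neuron birth-death dynamics. arXiv:1902.01843.
\bibitem{ss} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J. Appl. Math.}, 80:725--752, 2020.
\bibitem{sznitman} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464, pages 165--251. Springer, 1991.
\end{thebibliography}

\end{document}
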